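# The regret cost of asymptotic accuracy in Bayesian bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Asymptotic Randomised Control (ARC) algorithm of Cohen and Treetanthiploet is within $O(\|d\|)$ of the optimal discounted value whenever the posterior covariance is $d$. We determine how much regret a guarantee of this kind forces on any policy. We consider finite correlated Gaussian bandits with a fixed discount factor and observed linear rewards which span the parameter space. We assume that each arm is uniquely best for some parameter, and that some arm does not observe the whole parameter. Among policies whose discounted loss is $O(\|d\|^\gamma)$ after every history, with $\gamma\ge 1/2$, the least worst-case regret on the unit ball has exact order $T^{2\gamma/(2\gamma+1)}$. Hence no refinement of ARC which keeps its guarantee can beat $T^{2/3}$ or, with two arms, Bayesian regret $T^{1/3}$. For one risky and one known arm we find the exact constants, in terms of the negative area of a Brownian motion with drift.

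## 1 Introduction

A bandit policy can be judged as the solution of a Bayesian control problem, or by its regret over $T$ rounds. With a fixed discount factor these criteria disagree: the optimal control may settle on an inferior arm forever [5, 17]. One might hope that a control which is only *asymptotically* optimal, as the posterior concentrates, has enough freedom to do well by both.

Cohen and Treetanthiploet [8] construct such a control. From any posterior with covariance $d$, their ARC algorithm loses $O(\|d\|)$ of discounted value, against a baseline of $O(\|d\|^{1/2})$ [8, Theorem 2.2]. Under further conditions it also learns the parameter completely [8, Theorem 2.3]. They do not analyse its regret, but they report linear trends in simulations and suggest modifications to remove them. We ask how far any modification can go while keeping the error bound.

Our main result answers this for a general class of Gaussian bandits, given by (H.1)–(H.3) below. A loss of order $\|d\|^\gamma$, with $\gamma\ge1/2$, costs worst-case regret of order exactly $T^{2\gamma/(2\gamma+1)}$. The lower bound covers every policy, including those which know $T$ and use the whole history. The upper bound is attained by one stationary policy, with no logarithmic factor. So the baseline exponent $1/2$ is the largest which is compatible with regret $\sqrt T$, and the exponent $1$ of [8] costs $T^{2/3}$.

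Section 2 gives the model, a sketch of the argument and the main results. Section 3 discusses earlier work and the performance of ARC itself. Section 4 gives exact constants for the $1\frac12$ bandit, the test problem of [8]. The proofs are in Section 5, with three lemmas proved in the appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x^-=\max(-x,0)$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. Constants $c,C>0$ may change between lines. They depend on the model, the discount factor and the parameters $\gamma,B,\rho$ below, but not on $T$ or $\theta$. In lower bounds they do not depend on the policy.

## 2 Accuracy and regret

### 2.1 Bandit structures

We use the Gaussian model of [8, Section 2.1.1] with linear rewards. The parameter $\theta\in\mathbb R^p$ has prior $N(m_0,d_0)$, where $d_0$ is positive definite. There are $K\ge2$ arms. Arm $i$ has mean reward $f_i(\theta)=\langle x_i,\theta\rangle$, and playing it reveals $\Phi_i^\top\theta+\xi$. Here $\Phi_i\in\mathbb R^{p\times q}$, and $\xi\sim N(0,I_q)$ is fresh noise. Put
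$$J_i=\Phi_i\Phi_i^\top,\qquad h_i(\theta)=\max_j f_j(\theta)-f_i(\theta).$$

**(H.1)** Each $x_i$ lies in the range of $J_i$, and the $x_i$ span $\mathbb R^p$.

**(H.2)** Each open cone $\mathcal C_i=\{y: f_i(y)>f_j(y)\text{ for all }j\ne i\}$ is nonempty.

**(H.3)** Some $J_i$ is singular.

The first part of (H.1) says that each arm observes its own mean reward, with noise. Affine rewards which all agree at some parameter reduce to this model by translation.

**Example 2.1 (Classical bandit, with or without additional information).** Let $x_i=e_i\in\mathbb R^K$, and let $J_i$ be diagonal with $(J_i)_{ii}>0$. The assumptions hold unless every arm observes every coordinate. The prior may be correlated.

**Example 2.2 (Linear bandit).** The assumptions hold when $\Phi_i=x_i$ are distinct unit vectors spanning $\mathbb R^p$, with $p\ge2$.

**Example 2.3 ($1\frac12$ bandit).** Take $p=q=1$, $x_1=\Phi_1=1$, $x_2=\Phi_2=0$, and prior $N(0,1)$. The assumptions hold.

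Let $\mathcal F_t$ be generated by the first $t$ actions and observations. A policy $\varphi$ draws $A_{t+1}$ from an $\mathcal F_t$-measurable probability vector $U_{t+1}$. We write $\mathbb P_\theta$ for the law given $\theta$, and $\mathbb P$ for its prior mixture. These laws are equivalent on each $\mathcal F_t$.

Let $N_i(t)$ count the plays of arm $i$, and let $S_i(n)$ be the sum of its first $n$ noise vectors. The posterior $N(M_t,D_t)$ satisfies
$$D_t^{-1}=d_0^{-1}+\sum_iN_i(t)J_i,\qquad M_t-\theta=D_t\Big(d_0^{-1}(m_0-\theta)+\sum_i\Phi_iS_i(N_i(t))\Big).\tag{2.1}$$
The regret is $R_T(\varphi,\theta)=\sum_ih_i(\theta)\,\mathbb E_\theta N_i(T)$. Its prior average is the Bayesian regret $\bar R_T(\varphi)$.

### 2.2 From the control problem to accurate policies

Fix $\beta\in(0,1)$, and let $V(m,d)$ be the optimal discounted value from the posterior $N(m,d)$. With $\sigma_i(d)=d\Phi_i(I_q+\Phi_i^\top d\Phi_i)^{-1/2}$ and $Z\sim N(0,I_q)$, one play of arm $i$ has transition operator
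$$\mathcal T_iF(m,d)=\mathbb E\,F\big(m+\sigma_i(d)Z,\ d-\sigma_i(d)\sigma_i(d)^\top\big).$$
Bellman's equation reads $V=\max_iQ_i$, where $Q_i=f_i+\beta\mathcal T_iV$. Put $g_i=V-Q_i\ge0$, and let $a^*(m,d)$ be the first arm with $g_i(m,d)=0$.

By telescoping, the discounted loss of a policy after $t$ rounds is
$$\begin{aligned}\Lambda_t&:=V(M_t,D_t)-\mathbb E\Big[\sum_{s\ge0}\beta^sf_{A_{t+s+1}}(M_{t+s})\,\Big|\,\mathcal F_t\Big]\\&=\mathbb E\Big[\sum_{s\ge0}\beta^sg_{A_{t+s+1}}(M_{t+s},D_{t+s})\,\Big|\,\mathcal F_t\Big].\end{aligned}\tag{2.2}$$

**Definition 2.1.** For $\gamma,B>0$, a policy is *$(\gamma,B)$-accurate* if $\Lambda_t\le B\|D_t\|^\gamma$ almost surely for every $t\ge0$. The class of these policies is $\Psi(\gamma,B)$.

ARC is stationary, and its error bound holds at every state. So [8, Theorem 2.2] places it in some $\Psi(1,B)$, for any smooth entropy and any regularisation parameter comparable to $\|d\|$.

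### 2.3 An exploration budget (origin of the exponent)

Keeping only the first term of (2.2), every policy in $\Psi(\gamma,B)$ satisfies
$$\sum_iU_{i,t+1}\,g_i(M_t,D_t)\le B\|D_t\|^\gamma\qquad\mathbb P_\theta\text{-a.s., for every }\theta.\tag{2.3}$$

Here is a heuristic reading in Example 2.3. Suppose $\theta=\epsilon>0$. After $\epsilon^{-2}$ plays, the risky arm appears worse by about $\epsilon$ with constant probability. The budget (2.3) then lets it be played at rate $\epsilon^{2\gamma-1}$. Correcting the mistake needs another $\epsilon^{-2}$ plays, and so takes $\epsilon^{-2\gamma-1}$ rounds. For $\epsilon=T^{-1/(2\gamma+1)}$ this is the whole horizon, and the regret is of order $\epsilon T$.

The general case has two further difficulties. A policy can keep its budget large by leaving one direction unexplored. Correlation may also let it learn for free while playing greedily. Section 5.2 shows that neither changes the exponent.

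### 2.4 Description of the main results

Let $r$ be the dimension of the span of the differences $x_i-x_j$.

**Theorem 2.1 (Lower bound for every accurate policy).** *Suppose (H.1)–(H.3) hold, $\gamma>1/2$ and $B>0$. There are $c,T_0>0$ such that, for all $T\ge T_0$ and all $\varphi\in\Psi(\gamma,B)$,*
$$\sup_{|\theta|\le1}R_T(\varphi,\theta)\ge c\,T^{\frac{2\gamma}{2\gamma+1}},\qquad \bar R_T(\varphi)\ge c\,T^{\frac{2\gamma-r}{2\gamma+1}},$$
*and*
$$\sup_{|\theta|\le1}\mathbb P_\theta\Big(\|D_T\|\ge c\,T^{-\frac2{2\gamma+1}}\Big)\ge c.$$

The last bound limits any uniform rate in the complete learning theorem of [8].

**Theorem 2.2 (Matching upper bound).** *Suppose (H.1) holds, $\gamma\ge1/2$ and $B>0$. For small enough $\rho>0$, the policy $\varphi^\gamma$ of Algorithm 1 lies in $\Psi(\gamma,B)$ and satisfies*
$$\sup_{|\theta|\le1}R_T(\varphi^\gamma,\theta)\le C\,T^{\frac{2\gamma}{2\gamma+1}}\qquad\text{for all }T\ge1.$$
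*For each fixed $\theta$, its regret is $O(\log^2T)$. If $K=2$, (H.2) holds and $\gamma>1/2$, then also $\bar R_T(\varphi^\gamma)\le CT^{(2\gamma-1)/(2\gamma+1)}$.*

**Corollary 2.3 (The trade-off).** *Suppose (H.1) and (H.2) hold, and $\gamma,B>0$. As $T\to\infty$,*
$$\inf_{\varphi\in\Psi(\gamma,B)}\ \sup_{|\theta|\le1}R_T(\varphi,\theta)\asymp\begin{cases}T^{2\gamma/(2\gamma+1)}&\text{if (H.3) holds and }\gamma>1/2,\\ \sqrt T&\text{otherwise.}\end{cases}$$

The Bayesian bounds also match when $K=2$. We do not determine the Bayesian exponent for $K\ge3$.

### 2.5 Summary of the algorithm

**Algorithm 1.** At the state $(m,d)$, put $v_i=x_i^\top dx_i$ and
$$u_i=\rho\,v_i^{\gamma-1/2}\exp\big(-h_i(m)/\sqrt{v_i}\big),$$
with $u_i=0$ if $x_i=0$. Play each arm $i$ with probability $u_i$, and play $a^*(m,d)$ with the remaining probability.

Since $D_t\preceq d_0$, we have $\sum_iu_i\le1$ for small $\rho$. The algorithm uses the exact optimiser $a^*$, so we make no claim about its computational cost.

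## 3 Comparison with other approaches

### 3.1 Earlier work

**Near-greedy behaviour.** Banihashem, Hajiaghayi, Shin and Slivkins [2] prove linear regret for agents whose indices stay within a fixed number of standard errors of the estimates. Slivkins, Xu and Zuo [19] characterise the failure of the greedy algorithm in structured bandits by the existence of a decoy model. Assumption (H.3) plays a similar role here. These are the closest results we know. Accurate policies, however, may explore forever and have sublinear regret, so the question becomes one of rate.

**Paid exploration.** In [10, 21], the shortfall of an arm from the best estimate is the payment needed to make a myopic agent play it. Wang and Huang [21] find that logarithmic total payment is both needed and sufficient for logarithmic regret on fixed instances. Our budget applies after every history and shrinks with the posterior covariance. Its polynomial cost comes from nearly tied arms.

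**Tools.** The identity (2.2) is standard in the theory of asymptotic discount optimality [18]. Our changes of measure follow the approach of Lai and Robbins [16]. Arm-dependent temperatures appear in Boltzmann–Gumbel exploration [6] and Maillard sampling [4], and Algorithm 1 slows such a rule by the factor $v_i^{\gamma-1/2}$. Its analysis uses the inverse-probability argument of Agrawal and Goyal [1]. The matrix bound (A.1) is a form of a known bound for weighted least squares [3, 20]. Brownian limits of bandits with gaps $T^{-1/2}$ are studied in [9, 14]. A different trade-off, between regret and the variability of the allocation, is studied in [7].

### 3.2 Where ARC stands

Lemma 5.1 below gives $g_i\le h_i+C\|d\|$. So Thompson sampling is accurate with $\gamma=1/2$, and even the greedy policy is accurate with $\gamma=1$. Policies of equal accuracy can therefore have very different regret. The published form of ARC is far from the best in its class.

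**Proposition 3.1.** *In Example 2.3, ARC with Shannon entropy and regularisation $\lambda=\rho d$, for any fixed $\rho>0$, has $\sup_{|\theta|\le1}R_T\ge cT/\log T$ for large $T$.*

*Proof.* Let $X_n$ be the sum of the first $n$ observations of arm 1. After $n$ plays of that arm, $m/d=X_n$. The ARC index of arm 1 is at most $m+Cd^2/\lambda$, and that of arm 2 is zero [8, Section 4.1]. So arm 1 is played with probability at most $C_0e^{X_n/\rho}$.

Take $x=\rho\log(2C_0T)$, $\theta=1/x$ and $n=\lceil x^2\rceil$. Then $\mathbb P_\theta(X_n\le-x)\ge c$. Given such a sequence of observations, an $(n+1)$-th play occurs by time $T$ with probability at most $1/2$. Hence $R_T\ge c(T-n)/x$. ∎

## 4 The optimal solution for the $1\frac12$ bandit

For Example 2.3 we can find the leading constants. Let $W$ be a standard Brownian motion, and put
$$b=(1-\beta)B,\qquad\epsilon_T=(bT)^{-\frac1{2\gamma+1}},$$
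$$\mathcal A=\int_0^\infty s^{\gamma-1}(W_s+s)^-\,ds,\qquad\psi(\delta)=\delta\,\mathbb E\min\big(1,\delta^{-2\gamma-1}\mathcal A\big).$$

**Algorithm 2.** Let $\omega_t=\log(t+2)+2\log\log(t+2)$. In round $t$, at the state $(m,d)$, play arm 1 if $g_1(m,d)=0$. Otherwise play it with probability
$$\min\big(1,\ bd^\gamma/|m|\big)\,\mathbf 1\{m^2\le2d\,\omega_t\}.$$

This policy spends its budget until a confidence bound, of the type used in KL-UCB [11], rules the risky arm out.

**Theorem 4.1 (Exact constants).** *Consider Example 2.3, with $\gamma>1/2$ and $B>0$.*

*(i) For any policies $\varphi_T\in\Psi(\gamma,B)$ and any $\delta>0$,*
$$\liminf_{T\to\infty}\frac{R_T(\varphi_T,\delta\epsilon_T)}{T\epsilon_T}\ge\psi(\delta).$$

*(ii) Algorithm 2 lies in $\Psi(\gamma,B)$ and attains this limit for every $\delta>0$. It also attains both of the optimal values*
$$\inf_{\varphi\in\Psi(\gamma,B)}\sup_{|\theta|\le1}R_T(\varphi,\theta)\sim T\epsilon_T\sup_{\delta>0}\psi(\delta),$$
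$$\inf_{\varphi\in\Psi(\gamma,B)}\bar R_T(\varphi)\sim\frac{2\gamma+1}{2(2\gamma-1)\sqrt{2\pi}}\ \mathbb E\big[\mathcal A^{\frac2{2\gamma+1}}\big]\ T\epsilon_T^2.$$

*(iii) For fixed $\theta>0$ its regret is bounded. For fixed $\theta<0$ it satisfies $\limsup_T R_T/\log T\le2/|\theta|$, which is the Lai–Robbins constant.*

At the accuracy $\gamma=1$ of [8], the optimal Bayesian regret is thus asymptotic to
$$\frac{3\,\mathbb E[\mathcal A^{2/3}]}{2\sqrt{2\pi}}\,\big((1-\beta)B\big)^{-2/3}\,T^{1/3}.$$
The classical unconstrained rate is $\log^2T$ [15]. Part (iii) shows that this cost is invisible in first-order asymptotics at a fixed parameter. The discount factor is fixed throughout. Letting it tend to one is a different regime [12, 13].

## 5 Proof of the main results

We assume (H.1) throughout.

### 5.1 Learning premia, estimation error and change of measure

Let $v_i(t)=x_i^\top D_tx_i$. We have $N_i(t)J_i\preceq D_t^{-1}$ and $D_t\preceq d_0$, and $x_i$ lies in the range of $\Phi_i$. Therefore
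$$\operatorname{Tr}(J_iD_t)+v_i(t)\le\frac C{1+N_i(t)}.\tag{5.1}$$

The first lemma bounds the exact learning premium $\mathcal L_i=\mathcal T_iV-V$.

**Lemma 5.1.** *We have $0\le\mathcal L_i(m,d)\le C\big(\|d\|\operatorname{Tr}(J_id)\big)^{1/2}\le C\|d\|$, and*
$$h_i-\mathcal L_i\le g_i\le h_i+\max_j\mathcal L_j.$$

The second controls the estimation error under any policy, without logarithmic factors. For real $n>0$, set
$$\zeta_n=|\theta-m_0|+\max_i\sup_{k\ge0}\frac{\sqrt n\,|S_i(k)|}{\max(k,n)}.$$

**Lemma 5.2.**

*(i) For all $n,z>0$, $\mathbb P_\theta(\zeta_n>|\theta-m_0|+z)\le Ce^{-cz^2}$. As $n$ grows, $\zeta_n/\sqrt n$ is nonincreasing and $\sqrt n\,\zeta_n$ is nondecreasing.*

*(ii) For each $x\ne0$ there is $C_x$ such that, for all $t$, $|\langle x,M_t-\theta\rangle|\le C_x\sqrt v\,\zeta_{1/v}$, where $v=x^\top D_tx$.*

*(iii) Whenever $1+N_i(t)\ge n$, we have $|\Phi_i^\top(M_t-\theta)|+|f_i(M_t-\theta)|\le C\zeta_n/\sqrt n$.*

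**Lemma 5.3.** *Let $\tau$ be a bounded stopping time and $E\in\mathcal F_\tau$. Suppose that $\sum_iN_i(\tau)|\Phi_i^\top(\theta'-\theta)|^2\le I$ on $E$, for a constant $I$. Then $\mathbb P_{\theta'}(E)\ge e^{-I}\,\mathbb P_\theta(E)^2$.*

### 5.2 Analysis of an arbitrary accurate policy

Assume the hypotheses of Theorem 2.1.

**Geometry.** For $H\subseteq[K]$, let
$$\mathcal N_H=\{w:\Phi_i^\top w=0\text{ for all }i\in H\}.$$
Call $H$ *deficient* if $\mathcal N_H\ne\{0\}$.

The sets $\mathcal C_k+\mathcal N_H$ are open and convex, so their boundaries are Lebesgue-null. By (H.2), we can choose $y_j\in\mathcal C_j$ outside all these boundaries. Each $y_j$ then either belongs to $\mathcal C_k+\mathcal N_H$ or has positive distance from it. In the first case, fix a point
$$y_{jkH}\in\mathcal C_k\cap(y_j+\mathcal N_H).$$

Adding a multiple of $y_k$ to $z$ shows that $\operatorname{dist}(z,\mathcal C_k)\le Ch_k(z)$. Also $\operatorname{dist}(z,\mathcal N_H)\le C\sum_{i\in H}|\Phi_i^\top z|$. There are finitely many triples $(j,k,H)$, so we can fix $\eta>0$ with the following properties.

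* **(G1)** If some $z$ satisfies $h_k(z)\le2\eta$, and $|\Phi_i^\top(z-y_j)|\le\eta$ for all $i\in H$, then $y_{jkH}$ is defined.
* **(G2)** Whenever $y_{jkH}$ is defined, $h_i(y_{jkH})\ge5\eta$ for all $i\ne k$.

Let $\mathcal Y$ be the finite set of all the points $y_j$ and $y_{jkH}$.

**Scaling.** Put $\epsilon=T^{-1/(2\gamma+1)}$ and $n=\lceil\epsilon^{-2}\rceil$. Since $\gamma>1/2$, we have $n=o(T)$. Fix a base point $\vartheta$ with
$$|\vartheta|\le1,\qquad\max_ih_i(\vartheta)\le\eta\epsilon.\tag{5.2}$$
Write $\mathbb P^y=\mathbb P_{\vartheta+\epsilon y}$ and $z_t=(M_t-\vartheta)/\epsilon$. Then
$$|h_i(z_t)-h_i(M_t)/\epsilon|\le\eta.\tag{5.3}$$

The main step is to show that learning stalls in some direction.

**Proposition 5.4.** *There are $L,c>0$ with the following property. For large $T$, every $\varphi\in\Psi(\gamma,B)$ and every $\vartheta$ satisfying (5.2), there exist $y\in\mathcal Y$ and a deficient set $H$ such that*
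$$\mathbb P^y\big(N_i(T)\le Ln\text{ for all }i\notin H\big)\ge c.\tag{5.4}$$

*Proof.* Let $\tau_1$ be the first time some arm has been played $n$ times. Then $\tau_1\le Kn\le T$. Let $\tau_2\ge\tau_1$ be the first time at which $\{i:N_i(t)\ge n\}$ is not deficient. For $t\ge\tau_2$, (2.1) gives $\|D_t\|\le C\epsilon^2$.

Call round $t+1$ *costly* if $t\ge\tau_2$ and $h_{A_{t+1}}(M_t)>\eta\epsilon$. Let $\Gamma$ be the number of costly rounds up to time $T$. In a costly round, Lemma 5.1 gives $g_{A_{t+1}}\ge\eta\epsilon/2$ for large $T$. By (2.3), each round is costly with conditional probability at most $C\epsilon^{2\gamma-1}$. Hence
$$\mathbb E_\theta\Gamma\le CT\epsilon^{2\gamma-1}\le Cn\qquad\text{for every }\theta.\tag{5.5}$$

*Step 1: with constant probability, the best arm lies in a deficient set containing every arm sampled $n$ times before $\tau_2$.*

Let $\hat\jmath=A_{\tau_1}$ if $J_{A_{\tau_1}}$ is singular. Otherwise let $\hat\jmath$ be a fixed arm with singular information matrix, which exists by (H.3). Some $j$ has $\mathbb P^0(\hat\jmath=j)\ge1/K$. All counts at $\tau_1$ are at most $n$, so Lemma 5.3 gives
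$$\mathbb P^{y_j}(\hat\jmath=j)\ge3\kappa_1$$
for a constant $\kappa_1>0$.

On $\{\hat\jmath=j\}$, the random set
$$G=\{j\}\cup\{i:N_i((\tau_2-1)\wedge T)\ge n\}$$
is deficient. Indeed, if $J_{A_{\tau_1}}$ is singular, then $\tau_2>\tau_1$ and $j$ already belongs to the second set, which is deficient by the definition of $\tau_2$. Otherwise $\tau_2=\tau_1$ and $G=\{j\}$. Every arm outside $G$ has at most $n$ plays at time $\tau_2\wedge T$.

*Step 2: either learning stalls, or another arm is well sampled and looks best.*

By Lemma 5.2, (5.5) and Markov's inequality, there is an integer constant $L_1\ge2$ such that the event
$$\mathcal G=\{\Gamma\le L_1n\}\cap\big\{|\Phi_i^\top(z_t-y_j)|\le\eta\text{ whenever }N_i(t)\ge L_1n\big\}$$
has $\mathbb P^{y_j}$-probability at least $1-\kappa_1$.

Let $L_2\ge L_1$ be an integer, to be chosen in Step 4. Let $\tau_3$ be the first $t\ge\tau_2$ at which some $k\ne j$ satisfies
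$$N_k(t)\ge L_2n\qquad\text{and}\qquad h_k(M_t)\le\eta\epsilon.$$

Consider the event $\{\hat\jmath=j\}\cap\mathcal G\cap\{\tau_3>T\}$. On it, every play of an arm $i\notin G$ after its first $L_2n$ plays, up to time $T$, is costly. So $N_i(T)\le2L_2n$ for all $i\notin G$. If this event has $\mathbb P^{y_j}$-probability at least $\kappa_1$, then (5.4) holds for one of the at most $2^K$ values of $G$.

We may therefore assume that $\mathbb P^{y_j}(\mathcal G\cap\{\tau_3\le T\})\ge\kappa_1$.

*Step 3: change the parameter so that this arm is best.*

For $k\ne j$ and $H\ni k$, let $F$ be the event that

* $\tau_3\le T$,
* $k$ is the first arm meeting the definition of $\tau_3$, and
* $H=\{i:N_i(\tau_3)\ge L_1n\}$.

Then $F\in\mathcal F_{\tau_3\wedge T}$. Fix $(k,H)$ with $\mathbb P^{y_j}(F\cap\mathcal G)\ge\kappa_1/(K2^K)$.

On $F\cap\mathcal G$, the point $z_{\tau_3}$ satisfies the conditions of (G1), by (5.3). So $y'=y_{jkH}$ is defined. The cones $\mathcal C_j$ and $\mathcal C_k$ are disjoint, so $y'-y_j$ is a nonzero vector in $\mathcal N_H$. Thus $H$ is deficient.

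The arms in $H$ cannot distinguish $y'$ from $y_j$. On $F$, every other arm has fewer than $L_1n$ plays at $\tau_3$. Lemma 5.3 gives
$$\mathbb P^{y'}(F)\ge2\kappa_2,$$
where the constant $\kappa_2>0$ does not depend on $L_2$.

*Step 4: learning stalls under the new parameter.*

By Lemma 5.2 and (5.5), we can now fix $L_2$ so that, for every $y'\in\mathcal Y$, the event
$$\{\Gamma\le L_2n\}\cap\big\{|f_i(z_t-y')|\le\eta\text{ whenever }N_i(t)\ge L_2n\big\}$$
has $\mathbb P^{y'}$-probability at least $1-\kappa_2$. For the $y'$ of Step 3, its intersection with $F$ has probability at least $\kappa_2$.

On this intersection, suppose that $i\notin H$ and $N_i(t)\ge L_2n$. Then $t>\tau_3$, so $N_k(t)\ge L_2n$ as well. By (G2), $f_k(z_t)-f_i(z_t)\ge3\eta$. By (5.3), $h_i(M_t)\ge2\eta\epsilon$. Every further play of $i$ is therefore costly, and $N_i(T)\le2L_2n$. This proves (5.4) with $L=2L_2$. ∎

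*Proof of Theorem 2.1.* Let $E$ be the event in (5.4). For large $T$ we have $T/K>Ln$, so on $E$ the most played arm belongs to $H$. Hence some $j\in H$ satisfies
$$\mathbb P^y\big(E\cap\{N_j(T)\ge T/K\}\big)\ge c.$$

Take a nonzero $w\in\mathcal N_H$. By (H.1), $f_j(w)=0$, while $f_l(w)\ne0$ for some $l$. Multiply $w$ by a real number, depending only on $(y,H,j)$, so that $h_j(y+w)\ge1+\eta$. Arm $j$ then has gap at least $\epsilon$ at the parameter $\vartheta+\epsilon(y+w)$. Lemma 5.3, applied at time $T$, gives $\mathbb P^{y+w}(N_j(T)\ge T/K)\ge c$.

Consequently there is a fixed finite set $\mathcal Y'$ such that
$$\sum_{y\in\mathcal Y'}R_T(\varphi,\vartheta+\epsilon y)\ge c\,\epsilon T\qquad\text{for every }\vartheta\text{ satisfying (5.2)}.$$

Taking $\vartheta=0$ gives the first claim. For the second, integrate over $\vartheta$. The set (5.2) has volume at least $c\epsilon^r$, and the prior density is bounded below on the ball of radius 2. Hence $\bar R_T(\varphi)\ge c\epsilon^{r+1}T$.

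For the third claim, take $\vartheta=0$ and a unit vector $w\in\mathcal N_H$. On $E$ we have $w^\top D_T^{-1}w\le Cn$, so $\|D_T\|\ge c/n$. ∎

### 5.3 Analysis of Algorithm 1

*Proof of Theorem 2.2.* We first check accuracy. By Lemma 5.1 and $ze^{-z}\le1$, for $d\preceq d_0$,
$$\sum_iu_ig_i\le C\rho\big(\|d\|^\gamma+\|d\|^{\gamma+1/2}\big),$$
where this $C$ does not depend on $\rho$. For small $\rho$, the right side is at most $(1-\beta)B\|d\|^\gamma$. Since $\|D_t\|$ is nonincreasing, (2.2) gives $\varphi^\gamma\in\Psi(\gamma,B)$.

We next prove that, for all $\theta$ and all $\epsilon\in[T^{-1/2},1]$,
$$\sum_{i:\,h_i(\theta)>3\epsilon}h_i(\theta)\,\mathbb E_\theta N_i(T)\le Ce^{C|\theta|}\Big(\epsilon^{-2\gamma}+\epsilon^{-1}\log^2(eT\epsilon^2)\Big).\tag{5.6}$$

Let $*$ be a best arm at $\theta$. Write $h_{A_{t+1}}(\theta)=e^{(1)}_t+e^{(2)}_t+e^{(3)}_t$, where
$$e^{(1)}_t=f_{A_{t+1}}(M_t-\theta),\qquad e^{(2)}_t=f_*(\theta-M_t)-h_*(M_t),\qquad e^{(3)}_t=h_{A_{t+1}}(M_t).$$
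Put $[x]_\epsilon=x\mathbf 1\{x>\epsilon\}$. The left side of (5.6) is at most $3\sum_{l=1}^3\mathbb E_\theta\sum_{t<T}[e_t^{(l)}]_\epsilon$.

For fixed $C_0>0$ and $a\ge1/2$, we will use
$$\sum_{n\ge1}n^{a-1}\,\mathbb E_\theta\big[e^{C_0\zeta_n}\mathbf 1\{C_0\zeta_n>\epsilon\sqrt n\}\big]\le Ce^{C|\theta|}\epsilon^{-2a}.\tag{5.7}$$
To see this, bound the indicator by $e^{C_0\zeta_n-\epsilon\sqrt n}$ and apply Lemma 5.2(i).

*First term.* At the $n$-th play of any arm, $|e^{(1)}_t|\le C\zeta_n/\sqrt n$. By (5.7) with $a=1/2$, this term contributes at most $Ce^{C|\theta|}/\epsilon$.

*Second term.* If $x_*=0$, then $e_t^{(2)}\le0$. Otherwise write $v=v_*(t)$. Lemma 5.2(ii) gives
$$e_t^{(2)}+h_*(M_t)\le C\sqrt v\,\zeta_{1/v}.$$
When $e_t^{(2)}>\epsilon$, both summands on the left are nonnegative, so each obeys this bound. Therefore
$$\frac{[e_t^{(2)}]_\epsilon}{u_*}\le Cv^{1-\gamma}e^{C\zeta_{1/v}}\,\mathbf 1\{C\zeta_{1/v}>\epsilon/\sqrt v\}.\tag{5.8}$$
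The left side is $\mathcal F_t$-measurable, and $U_{*,t+1}\ge u_*$. Hence
$$\mathbb E_\theta\sum_{t<T}[e_t^{(2)}]_\epsilon\le\mathbb E_\theta\sum_{t<T}\mathbf 1\{A_{t+1}=*\}\frac{[e_t^{(2)}]_\epsilon}{u_*}.$$

Now $1/v_*(t)=\min\{w^\top D_t^{-1}w:\langle x_*,w\rangle=1\}$. This is nondecreasing in $t$ and bounded below by a positive constant. By (H.1), it grows by at least a positive constant at each play of $*$. So at most $C$ plays of $*$ have $1/v\in(n-1,n]$, and for these $1/v\asymp n$. By Lemma 5.2(i), we can replace $1/v$ by $n$ in (5.8), changing the constants. By (5.7) with $a=\gamma$, this term contributes at most $Ce^{C|\theta|}\epsilon^{-2\gamma}$.

*Third term.* For arm $i$ at time $t<T$, put $n=N_i(t)+1$ and $s_n=1+\log(T/n)$. By (5.1), $v_i(t)\le C_v/n$ for a constant $C_v$. Call the arm *near* if
$$h_i(M_t)\le C_*s_n/\sqrt n.$$
Choose $C_*\ge2\sqrt{C_v}$ so large that $a^*$ is always near. This is possible by Lemma 5.1 and (5.1).

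Plays of near arms contribute at most $K\sum_{n\le T}[C_*s_n/\sqrt n]_\epsilon$. Let $\bar s=\log(eT\epsilon^2)$. The terms with $n<\epsilon^{-2}$ sum to at most $C\bar s/\epsilon$. For $n\ge\epsilon^{-2}$ we have $s_n\le\bar s$, so a nonzero term requires $n<(C_*\bar s/\epsilon)^2$. The total is at most $C\bar s^2/\epsilon$.

An arm which is not near is played with probability $u_i$. For such an arm, put $z=h_i(M_t)\sqrt{n/C_v}$, so that $z\ge2s_n$. Then
$$u_i[h_i(M_t)]_\epsilon\le\frac{Ch_i(M_t)^2e^{-z}}{\epsilon}\le\frac{Ce^{-z/2}}{n\epsilon}\le\frac C{T\epsilon}.$$
Summing over arms and rounds gives $C/\epsilon$. This proves (5.6).

*Conclusion.* Take $\epsilon=\epsilon_0:=T^{-1/(2\gamma+1)}$. The arms omitted from (5.6) cost at most $3\epsilon_0T$. Moreover $\epsilon_0^{-2\gamma}=\epsilon_0T$ and $\epsilon_0^{-1}\log^2(eT\epsilon_0^2)\le C\epsilon_0T$. This gives the worst-case bound.

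For fixed $\theta$, take a fixed $\epsilon\le1$ smaller than a third of every positive gap. This gives regret $O(\log^2T)$.

For $K=2$, let $\Delta=|f_1(\theta)-f_2(\theta)|$. The prior weighted by $e^{C|\theta|}$ is a finite measure under which $\Delta$ has a bounded density. Use $R_T\le\Delta T$ when $\Delta\le4\epsilon_0$, and (5.6) with $\epsilon=\min(\Delta/4,1)$ otherwise. Integration gives
$$\bar R_T(\varphi^\gamma)\le C\big(\epsilon_0^2T+\epsilon_0^{1-2\gamma}+\log^3(eT)\big)\le CT^{\frac{2\gamma-1}{2\gamma+1}}.\qquad∎$$

*Proof of Corollary 2.3.* The first case follows from Theorems 2.1 and 2.2.

For any policy, some arm $j$ has $\mathbb P_0(N_j(T)\ge T/K)\ge1/K$. Apply Lemma 5.3 with $\theta=0$ and $\theta'=w/\sqrt T$, where $w$ is a fixed unit vector in $\mathcal C_l$ for some $l\ne j$. This gives the usual lower bound $c\sqrt T$.

If $\gamma\le1/2$, then $\varphi^{1/2}$ lies in $\Psi(\gamma,B)$ for small $\rho$, and has regret $O(\sqrt T)$.

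If (H.3) fails, then $\|D_t\|\le C/(t+1)$ under every policy. The policy $a^*$ has zero discounted loss. By Lemmas 5.1 and 5.2, each of its terms $e_t^{(l)}$ is at most $C(1+\zeta_{t+1})/\sqrt{t+1}$. Its regret on the unit ball is therefore $O(\sqrt T)$. ∎

### 5.4 Analysis of the $1\frac12$ bandit

Let $X_n$ be the sum of the first $n$ observations of arm 1. After $n$ plays of that arm, the state is $(m,d)=(X_n/(n+1),\,1/(n+1))$. Since $\mathcal L_2=0$, we have $g_1=(m+\beta\mathcal L_1)^-$. Lemma 5.1 gives
$$m^--Cd\le g_1(m,d)\le m^-.\tag{5.9}$$
Define
$$k_n=m^-/d^\gamma=(n+1)^{\gamma-1}X_n^-,\qquad\Sigma_\theta=\sum_{n\ge0}k_n.$$

For $\theta>0$, we can realise $X_n$ as $\theta^{-1}(W_{n\theta^2}+n\theta^2)$. Almost surely, $s\mapsto(W_s+s)^-$ is continuous with compact support. Convergence of Riemann sums gives, for every $L\in(0,\infty]$,
$$\theta^{2\gamma+1}\sum_{n<L/\theta^2}k_n\longrightarrow\mathcal A_L:=\int_0^Ls^{\gamma-1}(W_s+s)^-ds\qquad\text{a.s. as }\theta\downarrow0.\tag{5.10}$$
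Also $\mathbb E_\theta X_n^-\le\sqrt n\,e^{-n\theta^2/2}$, so
$$\mathbb E_\theta\Sigma_\theta\le C\theta^{-2\gamma-1}\qquad\text{for all }\theta>0.\tag{5.11}$$

*Proof of Theorem 4.1(i).* The one-step bound (2.3) would lose the factor $1-\beta$, so we track the discounted cost of the next risky play. Put
$$\chi_t=\mathbf 1\{A_{t+1}=1\},\qquad G_t=\frac{g_1(M_t,D_t)}{D_t^\gamma},\qquad\ell_t=G_t\,\mathbb E[\beta^{w_t}\mid\mathcal F_t],$$
where $w_t=\inf\{s\ge0:\chi_{t+s}=1\}$ and $\beta^\infty=0$.

The state does not move while arm 2 is played. So (2.2) gives $0\le\ell_t\le B$. For the same reason,
$$\Xi_t=\chi_tG_t+\beta(1-\chi_t)\ell_{t+1}-\ell_t$$
has conditional mean zero given $\mathcal F_t$ under $\mathbb P$. Neither the action probabilities nor the law of an observation from arm 2 depends on $\theta$. Hence the conditional mean is also zero under $\mathbb P_\theta$. Since $0\le\Xi_t+\ell_t\le G_t+B$, the conditional variance is at most $B(G_t+B)$.

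Fix $L<\infty$. Let $\theta=\delta\epsilon_T$ and $n_*=\lceil L/\theta^2\rceil$, so that $n_*+n_*^\gamma=o(T)$. Let
$$\tau=T\wedge\inf\{t:N_1(t)=n_*\}.$$
For $t<\tau$, (5.9) gives $G_t\le n_*^\gamma\zeta_1$. Therefore
$$\mathbb E_\theta\Big(\sum_{t<\tau}\Xi_t\Big)^2\le CTn_*^\gamma=o(T^2).$$
Summing the definition of $\Xi_t$ gives
$$\sum_{t<\tau}\chi_tG_t\le b\tau+B+Bn_*+\sum_{t<\tau}\Xi_t.$$

If $\tau<T$, then by (5.9) the left side is at least $\sum_{n<n_*}k_n-Cn_*^\gamma$. In all cases $N_2(T)\ge\tau-n_*$. It follows that
$$\frac{\mathbb E_\theta N_2(T)}T\ge\mathbb E_\theta\min\Big(1,\ \frac1{bT}\sum_{n<n_*}k_n\Big)-o(1).$$
Now $R_T=\theta\,\mathbb E_\theta N_2(T)$ and $(bT)^{-1}=(\theta/\delta)^{2\gamma+1}$. Apply (5.10), and then let $L\to\infty$. ∎

*Proof of Theorem 4.1(ii) and (iii).* By (5.9), the expected one-step loss of Algorithm 2 is at most $bD_t^\gamma$. By (2.2), the algorithm lies in $\Psi(\gamma,B)$.

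*Negative parameters.* For large $T$, (5.9) shows that an $(n+1)$-th risky play by time $T$ requires $X_n\ge-\sqrt{2(n+1)\omega_T}$. Fix $a\in(0,1)$. If $n\ge1+2\omega_T/(a\theta)^2$, then $\sqrt{2(n+1)\omega_T}\le an|\theta|$, and the event has probability at most $e^{-n(1-a)^2\theta^2/2}$. Hence
$$\mathbb E_\theta N_1(T)\le2+\frac{2\omega_T}{a^2\theta^2}+\frac2{(1-a)^2\theta^2}.$$
Letting $T\to\infty$ and then $a\uparrow1$ proves (iii) for $\theta<0$.

Combine this bound with $R_T\le|\theta|T$. Negative parameters then contribute $O(\sqrt{T\log T})$ to the worst-case regret and $O(\log^2T)$ to the Bayesian regret. Both are negligible in (ii).

*Positive parameters.* Call round $t$ *blocked* if $M_{t-1}<-\sqrt{2D_{t-1}\omega_t}$. This requires $X_n<-\sqrt{2n\omega_t}$ for some $n\ge1$, which has probability at most
$$\sum_{n\ge1}e^{-\omega_t-n\theta^2/2}\le2e^{-\omega_t}/\theta^2.$$
Since $\sum_te^{-\omega_t}<\infty$, the expected number of blocked rounds is at most $C/\theta^2$.

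Condition on the whole sequence $(X_n)$. After $n$ risky plays, each unblocked round selects arm 1 with probability at least $\min(1,b/k_n)$, read as 1 when $k_n=0$. So the expected number of unblocked plays of arm 2 at this count is at most $k_n/b$. Conditional Jensen's inequality gives
$$R_T\le\theta\,\mathbb E_\theta\min(T,\Sigma_\theta/b)+\min(\theta T,C/\theta).\tag{5.12}$$
Together with (5.11), this proves (iii) for $\theta>0$.

The last term of (5.12) contributes $O(\sqrt T)$ to the worst case and $O(\log T)$ to the prior average. At $\theta=\delta\epsilon_T$, write the first term as $T\epsilon_T\psi_T(\delta)$. By (5.10), $\psi_T\to\psi$ locally uniformly on $(0,\infty)$. By (5.11),
$$\psi_T(\delta)\le\min(\delta,C\delta^{-2\gamma}).$$
So the convergence is uniform on $(0,\infty)$, and also holds in $L^1$.

Algorithm 2 therefore attains the limit in (i). Its worst-case regret is at most $(1+o(1))T\epsilon_T\sup\psi$, and its Bayesian regret is at most $(1+o(1))(2\pi)^{-1/2}T\epsilon_T^2\int_0^\infty\psi$. Part (i) gives the matching lower bounds, using Fatou's lemma in the Bayesian case. Finally,
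$$\int_0^\infty\delta\min(1,\delta^{-2\gamma-1}\mathcal A)\,d\delta=\frac{2\gamma+1}{2(2\gamma-1)}\,\mathcal A^{\frac2{2\gamma+1}}.\qquad∎$$

## Appendix A. Proofs of the supporting lemmas

*Proof of Lemma 5.1.* The quantity $\mathcal T_iV$ is the optimal value when one observation of arm $i$ is supplied free at the start. The observation can be ignored, so $\mathcal L_i\ge0$. Both $V$ and $\mathcal T_iV$ lie between $\max_jf_j(m)/(1-\beta)$ and the value with $\theta$ revealed. Hence $\mathcal L_i\le C\|d\|^{1/2}$.

Since $\sigma_j$ does not depend on $m$, value iteration shows that $V$ and each $Q_j$ are Lipschitz in $m$, with constant $\max_l|x_l|/(1-\beta)$. Thus
$$\mathcal T_i\max_jQ_j\le\max_j\mathcal T_iQ_j+C|\sigma_i(d)|.$$
The order of two observations does not affect the posterior, so $\mathcal T_i$ and $\mathcal T_j$ commute. Also $\mathcal T_if_j=f_j$. Hence $\mathcal T_iQ_j=Q_j+\beta\mathcal T_j\mathcal L_i$, and
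$$\mathcal L_i\le\beta\max_j\mathcal T_j\mathcal L_i+C|\sigma_i|.$$

Take the supremum over all $(m',d')$ with $d'\preceq d$. This supremum is finite, and the set is preserved by every transition. We obtain
$$\mathcal L_i(m,d)\le\frac C{1-\beta}\sup_{d'\preceq d}|\sigma_i(d')|.$$
For $d'\preceq d$ we have $|\sigma_i(d')|\le|d'\Phi_i|\le(\|d\|\operatorname{Tr}(J_id))^{1/2}$, which proves the first claim. The second follows from
$$g_i=\max_j(f_j+\beta\mathcal L_j)-f_i-\beta\mathcal L_i.\qquad∎$$

*Proof of Lemma 5.2.* (i) The monotonicity statements follow from the definition. If $\zeta_n>|\theta-m_0|+z$, then for some $i$ and some integer $j\ge0$,
$$\max_{k\le2^{j+1}n}|S_i(k)|>2^jz\sqrt n.$$
By the exponential maximal inequality, applied to each coordinate, this event has probability at most $2q\exp(-2^jz^2/(4q))$. Summing over $i$ and $j$ proves the bound for $z\ge1$. Smaller $z$ are covered by enlarging $C$.

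(ii) We first show that
$$|D_tx|\le C_x\,x^\top D_tx.\tag{A.1}$$
Write $D_t^{-1}=\sum_kw_ka_ka_k^\top$, where $w_k\ge0$ and the $a_k$ are the columns of $d_0^{-1/2}$ and of the $\Phi_i$. For each set $I$ of $p-1$ indices, define the fixed vector $\nu_I$ by $\langle\nu_I,y\rangle=\det(y,(a_k)_{k\in I})$.

Apply the Cauchy–Binet formula to $\det(D_t^{-1}+syy^\top)$ and differentiate at $s=0$. This gives
$$D_t=\sum_I\mu_I\,\nu_I\nu_I^\top,\qquad\mu_I=\det(D_t)\prod_{k\in I}w_k\ge0.$$
So (A.1) holds with $C_x=\max|\nu_I|/|\langle\nu_I,x\rangle|$, where the maximum is over those $I$ with $\langle\nu_I,x\rangle\ne0$.

Apply (A.1) to $x$, and also to the columns of $\Phi_i$. With (5.1), and after enlarging $C_x$, this gives
$$|\Phi_i^\top D_tx|\le C_x\min\Big(v,\frac1{1+N_i(t)}\Big).$$
Substituting in (2.1),
$$|\langle x,M_t-\theta\rangle|\le C_x\Big(v|\theta-m_0|+\sum_i\frac{|S_i(N_i(t))|}{\max(N_i(t),1/v)}\Big).$$
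Since $v\le x^\top d_0x$, this proves (ii).

(iii) Apply (ii) to the nonzero vectors among $x_i$ and the columns of $\Phi_i$. For each of them $v\le C/n$, by (5.1). The monotonicity in (i) completes the proof. ∎

*Proof of Lemma 5.3.* On $\mathcal F_\tau$, the likelihood ratio $d\mathbb P_{\theta'}/d\mathbb P_\theta$ equals $\exp(Y_\tau-\frac12\langle Y\rangle_\tau)$. Here $Y$ is a $\mathbb P_\theta$-martingale whose increments are centred Gaussian given the past and the current action, and
$$\langle Y\rangle_\tau=\sum_iN_i(\tau)|\Phi_i^\top(\theta'-\theta)|^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_\theta(E)^2\le\mathbb P_{\theta'}(E)\ \mathbb E_\theta\big[\mathbf 1_Ee^{-Y_\tau+\frac12\langle Y\rangle_\tau}\big]\le e^I\,\mathbb P_{\theta'}(E)\ \mathbb E_\theta\, e^{-Y_\tau-\frac12\langle Y\rangle_\tau}.$$
The last expectation equals 1, by optional stopping. ∎
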